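\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\eps}{\varepsilon}
\newcommand{\Oe}{\mathcal{O}(\varepsilon)}
\newcommand{\smin}{\sigma_{\min}}
\newcommand{\spR}{\mathbb{R}}
\newcommand{\range}{\operatorname{range}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\vB}{\bm{B}}
\newcommand{\vM}{\bm{M}}
\newcommand{\vN}{\bm{N}}
\newcommand{\vQ}{\bm{Q}}
\newcommand{\vU}{\bm{U}}
\newcommand{\vV}{\bm{V}}
\newcommand{\vW}{\bm{W}}
\newcommand{\vZ}{\bm{Z}}
\newcommand{\QQ}{\bm{\mathcal{Q}}}
\newcommand{\QQb}{\bar{\bm{\mathcal{Q}}}}
\newcommand{\UU}{\bm{\mathcal{U}}}
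\newcommand{\WW}{\bm{\mathcal{W}}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\RRb}{\bar{\mathcal{R}}}
\newcommand{\HHb}{\bar{\mathcal{H}}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\At}{\widetilde{A}}
\newcommand{\Bt}{\widetilde{\bm{B}}}
\newcommand{\IO}{\texttt{IO}}
\newcommand{\BMGS}{\texttt{BMGS}}

\title{On the backward stability of block GMRES\\ with modified Gram-Schmidt}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Block GMRES is commonly implemented with block modified Gram-Schmidt, and whether it is then backward stable has been an open question. The argument known for one right-hand side ends when the basis loses linear independence. With several right-hand sides this can happen while most of them are still unsolved.

We give a positive answer for a slightly modified method and a negative answer for the unmodified one. Suppose that the matrix is not numerically singular, that the intrablock QR factorization is as stable as Householder QR, and that the small projected least squares problem is damped at the level of the rounding errors. Then every right-hand side is solved with normwise backward error $\Oe$ after at most $m$ iterations, where $m$ is the order of the matrix and $\eps$ is the unit roundoff. At every iteration, up to a factor $9$ and a term of rounding size, each residual is no larger than that of exact GMRES on a nearby problem. The same comparison holds with an exact deflated block GMRES method. The computed method needs no deflation, breakdown test or reorthogonalization, its basis may be rank deficient, and it can be run with two synchronization points per iteration.

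Without damping the method is not backward stable in the standard rounding model. For a matrix of condition number at most $8$ and two right-hand sides, three rounding errors make it terminate with zero projected residual and no earlier near-breakdown, although the backward error of one column is at least $1/3$ at every iteration.
\end{abstract}

\noindent\textbf{Keywords:} backward stability, block GMRES, Gram-Schmidt, low-synchronization, loss of orthogonality, multiple right-hand sides

\smallskip
\noindent\textbf{MSC:} 65F10, 65F25, 65G50, 65Y05

\smallskip
\noindent\textbf{Novelty statement:} Block GMRES with block modified Gram-Schmidt is analyzed past the point at which its basis becomes numerically singular. Under the assumptions above, backward stability and convergence bounds are proven for all right-hand sides, and the damping is shown not to be removable in general.

\section{Introduction}\label{sec:intro}

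Block Krylov methods solve several linear systems with one matrix together, so that the data movement and the synchronization points (sync points) of an iteration are shared among them. Much of their cost lies in block Gram-Schmidt, and Carson, Lund, Ma and Oktay \cite{CLMO24} have shown how much orthogonality can be lost when its sync points are removed. This raises the question of how much orthogonality the solver needs. For one right-hand side the answer is very little, since GMRES is backward stable with modified Gram-Schmidt \cite{GRS97,PRS06}. The corresponding statement for block GMRES is recorded as open in \cite[Section~1]{CLMO24}, with reference to \cite{BHMV24}, although block modified Gram-Schmidt (\BMGS) has been used in block Arnoldi for decades \cite{CLRT22,Vit90}.

We consider a nonsingular $A\in\spR^{m\times m}$ and a block vector $\vB=[b_1,\dots,b_s]\in\spR^{m\times s}$ with $s\le m$. An approximate solution $x$ of $Ax=b_i$ is judged by its \emph{normwise backward error}
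\begin{equation}\label{eq:eta}
 \eta_i(x)=\frac{\norm{b_i-Ax}}{\norm{b_i}+\norm{A}\norm{x}}.
\end{equation}
The initial guess is zero. After $k$ iterations, block Arnoldi has computed a basis $\QQb_{k+1}=[\bar\vQ_1,\dots,\bar\vQ_{k+1}]$ and an upper triangular $\RRb_{k+1}$ with
\begin{equation}\label{eq:W}
 \WW_{k+1}:=[\vB,\ A\QQb_k]\approx\QQb_{k+1}\RRb_{k+1}.
\end{equation}

For $s=1$, Paige, Rozlo\v{z}n\'ik and Strako\v{s} \cite{PRS06} show that the basis stays well conditioned until a scaled $\WW_{k+1}$ is numerically rank deficient, and that the system has been solved by then. The frameworks in \cite{BHMV24,CM24a} stop at the same ``key dimension''. The second of these covers \BMGS{} in $s$-step GMRES, which also has one right-hand side.

For $s>1$, rank deficiency of $\WW_{k+1}$ says only that \emph{one combination} of the right-hand sides has converged. The others may need many more iterations. During these iterations the bounds on the loss of orthogonality (LOO) for \BMGS{} \cite{Bar19,JP91} give no information, and neither do those of \cite{CLMO24,CM24b} for reorthogonalized methods, because they require numerical full rank. Partial convergence is a familiar difficulty, and is usually handled by detecting it and reducing the block size; see Robb\'e and Sadkane \cite{RS06}.

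In this paper we analyze these later iterations, with no bound on the LOO. Section~\ref{sec:framework} sets up a framework that asks of the orthogonalization only a small residual in \eqref{eq:W} and a backward stable triangular factor. Its main step, Lemma~\ref{lem:sim}, shows that the computed basis contains the orthonormal search bases of a whole class of exact methods for nearby problems, and represents them with small coefficients. A least squares solver with a tiny damping parameter is able to exploit such representations. Section~\ref{sec:bmgs} verifies the assumptions for \BMGS{} and a two-sync version of it. This gives our main result, Theorem~\ref{thm:main}: with a Householder-quality intraorthogonalization routine (\IO), a damping parameter $\Oe\norm{A}$, and $\Oe\kappa(A)\le1$, block GMRES is backward stable for every right-hand side. Section~\ref{sec:neg} shows that this fails without damping. Section~\ref{sec:summary} collects the results and shows that the iteration count is sharp, and Section~\ref{sec:concl} concludes.

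Several ingredients are known. The stability of the triangular factor of modified Gram-Schmidt is due to Bj\"orck and Paige \cite{BP92}, following an observation of Sheffield, and block versions are due to Barlow \cite{Bar19}. Regularization of the projected problem is used for ill-posed and singular systems \cite{CMRS00,LHMY22}. That regularized least squares succeeds in an ill-conditioned basis whenever small coefficients suffice is a principle of frame approximation \cite{AH19}. Paige \cite{Pai19} has analyzed the Hermitian Lanczos process beyond complete loss of orthogonality. To our knowledge, Lemma~\ref{lem:sim}, the resulting theorems on block GMRES, and the counterexamples are new.

Our notation follows \cite{CLMO24}. Bold letters denote block vectors, bold script letters their concatenations, and bars computed quantities. We write $\norm{\cdot}$ for the 2-norm, $\kappa(A)=\norm{A}/\smin(A)$, and $e_i$ for a coordinate vector. We use the standard model, in which every operation has relative error at most $\eps$. The number of iterations is $p$, and $ps$ may exceed $m$. The symbol $\Oe$ denotes a quantity whose norm is at most $\eps$ times a fixed \emph{polynomial} in $m$, $p$ and $s$, with the usual proviso that these products are small. In Sections~\ref{sec:framework} and~\ref{sec:bmgs} the data are scaled, for example by powers of two, so that
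\begin{equation}\label{eq:scale}
 \tfrac12\le\norm{A}\le1,\qquad \tfrac12\le\norm{b_i}\le1\quad(1\le i\le s).
\end{equation}
Scaling does not change the backward errors.

\section{Block GMRES with a rank-deficient basis}\label{sec:framework}

Algorithm~\ref{alg:bgmres} is block GMRES with a damping parameter $\mu\ge0$. The usual method is the case $\mu=0$. Damping leaves the Arnoldi process unchanged and needs no communication. Line~\ref{line:ls} costs $\mathcal{O}(k^3s^3)$ operations for all right-hand sides together, and need only be carried out when approximate solutions are wanted. The projection \texttt{Proj} is specified in Section~\ref{sec:bmgs}.

\begin{algorithm}[htbp]
\caption{Block GMRES for $A$ and $\vB$ with damping parameter $\mu$}\label{alg:bgmres}
\begin{algorithmic}[1]
\State $[\vQ_1,R_{11}]=\IO(\vB)$
\For{$k=1,\dots,p$}
 \State $[\vV,\RR_{1:k,k+1}]=\texttt{Proj}(A\vQ_k,\QQ_k)$
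 \State $[\vQ_{k+1},R_{k+1,k+1}]=\IO(\vV)$
 \State Partition $\RR_{k+1}=[\mathcal{G}_k,\mathcal{H}_k]$, where $\mathcal{G}_k$ has $s$ columns
 \State $y_{k,i}=\arg\min_y\ \norm{\mathcal{G}_ke_i-\mathcal{H}_ky}^2+\mu^2\norm{y}^2$, \quad $i=1,\dots,s$\label{line:ls}
 \State $x_{k,i}=\QQ_ky_{k,i}$, \quad $i=1,\dots,s$
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{An abstract framework for block GMRES}

Let $\delta>0$ be a level of rounding error. Of the orthogonalization we assume
\begin{align}
 \norm{\WW_{p+1}-\QQb_{p+1}\RRb_{p+1}}&\le\delta,\label{eq:F1}\\
 \bigl|\,\norm{\RRb_{p+1}z}-\norm{\WW_{p+1}z}\,\bigr|&\le\delta\norm{z}\quad\text{for all }z.\label{eq:F2}
\end{align}
Since $\RRb_{p+1}$ is triangular, both conditions also hold with any $k\le p$ in place of $p$. Neither implies that $\QQb_k$ has full rank. We fix
\begin{equation}\label{eq:mu}
 \mu\ge4\delta,\qquad \tau:=\sqrt{p}\,\mu .
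\end{equation}

For given $k$ and $i$, write $b=b_i$, $g=\bar{\mathcal{G}}_ke_i$, $H=\HHb_k$, $\bar y=\bar y_{k,i}$ and $\bar x=\bar x_{k,i}$. We assume that $\bar y$ is computed by a backward stable solver in one of two ways, with $\norm{\Delta g},\norm{\Delta H}\le\delta$ in both.
\begin{itemize}
\item[(D)] \emph{Damped:} $\bar y$ minimizes
$\norm{\left[\begin{smallmatrix}g\\0\end{smallmatrix}\right]+\Delta g-\left(\left[\begin{smallmatrix}H\\ \mu I\end{smallmatrix}\right]+\Delta H\right)y}$.
\item[(U)] \emph{Undamped, with $\smin(H)\ge\mu$:} $\bar y$ minimizes $\norm{g+\Delta g-(H+\Delta H)y}$.
\end{itemize}
Finally, we assume
\begin{equation}\label{eq:F3}
 \norm{\bar x-\QQb_k\bar y}\le\delta\norm{\bar y}.
\end{equation}
These assumptions and \eqref{eq:scale} are in force throughout the section. Those on $\bar y$ and $\bar x$ are needed only at the iteration about which a statement is made.

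\subsection{The least squares stage}

The computed solution competes with every vector that has small coefficients in the computed basis.

\begin{lemma}\label{lem:ls}
For every $y\in\spR^{ks}$,
\begin{equation}\label{eq:ls}
 \norm{b-A\bar x}\le4\norm{b-A\QQb_ky}+5\mu\,(1+\norm{y}).
\end{equation}
\end{lemma}

\begin{proof}
Let $\varphi(y)=(\norm{g-Hy}^2+\mu^2\norm{y}^2)^{1/2}$. In case (D), let $\varphi'$ be the function that $\bar y$ minimizes. In case (U), define $\varphi'$ like $\varphi$, but with $g'=g+\Delta g$ and $H'=H+\Delta H$. In both cases,
\begin{equation}\label{eq:phi}
 |\varphi'(y)-\varphi(y)|\le\delta(1+\norm{y})\le\tfrac14\bigl(\mu+\varphi(y)\bigr).
\end{equation}

We claim that $\varphi'(\bar y)\le\frac53\varphi'(y)$. In case (D) this is immediate. In case (U), put $r=g'-H'y$ and $\bar r=g'-H'\bar y$. Since $\smin(H')\ge\frac34\mu$,
\[
 \norm{r}^2=\norm{\bar r}^2+\norm{H'(\bar y-y)}^2\ge\tfrac9{16}\bigl(\norm{\bar r}^2+\mu^2\norm{\bar y-y}^2\bigr).
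\]
Hence $\varphi'(\bar y)\le\frac43\norm{r}+\mu\norm{y}\le\frac53\varphi'(y)$, as claimed. Applying \eqref{eq:phi} at $y$ and at $\bar y$ gives
\begin{equation}\label{eq:quasi}
 \varphi(\bar y)\le\tfrac{25}{9}\varphi(y)+\tfrac89\mu\le3\varphi(y)+\mu.
\end{equation}

With $z=\left[\begin{smallmatrix}e_i\\-y\end{smallmatrix}\right]$ in \eqref{eq:F2}, the norms of $g-Hy$ and $b-A\QQb_ky$ differ by at most $\delta(1+\norm{y})$. Using this at $y$, and at $\bar y$ together with \eqref{eq:F3}, we obtain
\begin{align}
 \varphi(y)&\le\norm{b-A\QQb_ky}+\tfrac14\mu+\tfrac54\mu\norm{y},\notag\\
 \norm{b-A\bar x}&\le\norm{g-H\bar y}+\tfrac12\mu\norm{\bar y}+\tfrac14\mu\le\tfrac65\varphi(\bar y)+\tfrac14\mu.\label{eq:cert}
\end{align}
These two inequalities and \eqref{eq:quasi} give \eqref{eq:ls}.
\end{proof}

Inequality \eqref{eq:cert} also shows that the damped projected residual $\varphi(\bar y)$ is a safe quantity for a stopping test.

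\subsection{Exact methods contained in the computed basis}

It remains to find good approximate solutions with small coefficients. We cannot do so by inverting $\QQb_k$. Instead we build a second, exactly orthonormal basis inside its range.

\begin{definition}\label{def:rule}
A \emph{$\tau$-rule} takes a matrix $\vZ\in\spR^{m\times d}$ with orthonormal columns and a matrix $\vM\in\spR^{m\times(s+d)}$. It returns a matrix $\vN$, possibly with no columns, such that $[\vZ,\vN]$ has orthonormal columns and
\[
 \vN=\vM C\quad\text{for some $C$ with }\norm{C}\le1/\tau.
\]
Its \emph{run} on a pair $(\At,\Bt)$ is the exact recurrence that starts from an empty $\vZ_0$ and sets $\vZ_{j+1}=[\vZ_j,\vN_{j+1}]$, where $\vN_{j+1}$ is returned for $\vZ_j$ and $\vM_j=[\Bt,\At\vZ_j]$.
\end{definition}

Thus a rule may use any amount of cancellation that stays above the rounding level. We need two rules.

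\paragraph{The GMRES rule for column $i$.}
Let $\vM'$ consist of column $i$ and the last $d$ columns of $\vM$. If $\norm{\vM'v}>\tau\norm{v}$ for all $v\ne0$, then $\range\vM'$ has dimension $d+1$, and the rule returns a unit vector in it that is orthogonal to $\vZ$. Otherwise it returns nothing. Until it stops, its run is the Arnoldi process for $\At$ and $\Bt e_i$.

\paragraph{The deflation rule.}
Let $\mathcal{S}$ be spanned by the left singular vectors of $\vM$ with singular values larger than $\tau$, and put $t=\max\{0,\dim\mathcal{S}-d\}$. The rule returns $t$ orthonormal vectors in $\mathcal{S}\cap(\range\vZ)^\perp$, a space of dimension at least $t$. We write $t_j$ for the value of $t$ at $(\vZ_j,\vM_j)$. As long as $t_j=s$, the run is block Arnoldi. The block size $t_j$ drops when combinations of the right-hand sides have converged to level $\tau$. We call the minimization of the residuals over $\range\vZ_k$ \emph{deflated block GMRES}. It is similar in spirit to the residual-based deflation of \cite{RS06}, although the retained directions are chosen differently.

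\medskip
We call $(\At,\Bt)$ a \emph{nearby pair} if $\lVert\At-A\rVert\le\tau/2$ and $\lVert\Bt-\vB\rVert\le\tau/4$.

\begin{lemma}\label{lem:sim}
For every $\tau$-rule there is a nearby pair on which the run of the rule satisfies
\begin{equation}\label{eq:sim}
 \vZ_k=\QQb_kY_k,\qquad\norm{Y_k}\le2\sqrt{k}\qquad(1\le k\le p)
\end{equation}
for suitable matrices $Y_k$.
\end{lemma}

\begin{proof}
We construct the matrices $\vZ_j$ and $Y_j$ first, and the pair afterwards. Let $\vZ_0$ and $Y_0$ be empty, and suppose that $\vZ_j$ and $Y_j$ satisfy \eqref{eq:sim} for some $j<p$. Define
\begin{equation}\label{eq:M}
 \vM_j:=\QQb_{j+1}\RRb_{j+1}\diag(I_s,Y_j)=[\,\bar\vQ_1\bar R_{11},\ \QQb_{j+1}\HHb_jY_j\,].
\end{equation}
Apply the rule to $\vZ_j$ and $\vM_j$, and let $\vN_{j+1}=\vM_jC$ with $\norm{C}\le1/\tau$ be the result. Put
\[
 K=\RRb_{j+1}\diag(I_s,Y_j)\,C,\qquad
 Y_{j+1}=\left[\begin{bmatrix}Y_j\\0\end{bmatrix},\ K\right],\qquad
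 \vZ_{j+1}=[\vZ_j,\vN_{j+1}].
\]
Then $\QQb_{j+1}K=\vN_{j+1}$, so that $\vZ_{j+1}=\QQb_{j+1}Y_{j+1}$.

To bound $K$, take a unit vector $v$ and let $z=\diag(I_s,Y_j)Cv$. Then $\norm{z}\le2\sqrt{p}/\tau=2/\mu$. By \eqref{eq:F2} and then \eqref{eq:F1},
\[
 \norm{Kv}=\norm{\RRb_{j+1}z}\le\norm{\QQb_{j+1}\RRb_{j+1}z}+2\delta\norm{z}
 \le\norm{\vN_{j+1}v}+\frac{4\delta}{\mu}\le2.
\]
Hence $\norm{Y_{j+1}}^2\le\norm{Y_j}^2+\norm{K}^2\le4(j+1)$, which completes the induction.

Now set
\[
 \Bt=\bar\vQ_1\bar R_{11},\qquad \At=A+(\QQb_{p+1}\HHb_p-A\QQb_p)\,Y_p\vZ_p^T.
\]
By \eqref{eq:F1}, $\lVert\Bt-\vB\rVert\le\delta\le\tau/4$ and $\lVert\At-A\rVert\le2\sqrt{p}\,\delta\le\tau/2$. Since $\vZ_p=\QQb_pY_p$ has orthonormal columns, $\At\vZ_p=\QQb_{p+1}\HHb_pY_p$. The leading columns of $Y_p$ are those of $Y_j$ padded with zeros, and $\HHb_p$ is block Hessenberg. Therefore $\At\vZ_j=\QQb_{j+1}\HHb_jY_j$ for every $j\le p$. The matrix \eqref{eq:M} thus equals $[\Bt,\At\vZ_j]$, and the constructed sequence is the run of the rule on $(\At,\Bt)$.
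\end{proof}

The vector $z$ in this proof can have norm of order $1/\mu$, and a direct estimate would lose such a factor at every iteration. Condition \eqref{eq:F2} prevents the loss: whatever cancellation occurs in $\WW_{j+1}z$ also occurs in the coefficient vector $\RRb_{j+1}z$.

\subsection{Backward error and convergence}

The two lemmas lead to bounds of the form
\begin{equation}\label{eq:main}
 \norm{b_i-A\bar x_{k,i}}\le9\rho+64\tau\bigl(\norm{b_i}+\norm{A}\norm{\bar x_{k,i}}\bigr).
\end{equation}

\begin{theorem}\label{thm:abstract}
Under the assumptions of this section, suppose that $70\,\tau\kappa(A)\le1$.
\begin{enumerate}
\item[(a)] For each $i$ there is a nearby pair such that \eqref{eq:main} holds for all $k\le p$, where $\rho$ is the residual norm after $k$ steps of exact GMRES for $\At x=\Bt e_i$.
\item[(b)] There is one nearby pair such that \eqref{eq:main} holds for all $i$ and all $k\le p$, where $\rho$ is the residual norm of column $i$ after $k$ steps of exact deflated block GMRES for $(\At,\Bt)$. If $t_k=0$, then \eqref{eq:main} holds with $\rho=0$.
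\item[(c)] We have $\eta_i(\bar x_{k,i})\le64\tau$ for all $i$ and all $k$ with $m\le k\le p$. If $\smin(\vB)\ge2\tau$, the same is true for $m-s+1\le k\le p$.
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{eq:scale}, $\smin(A)\ge35\tau$, so $\smin(\At)>\tau$ for every nearby pair. Take any $\tau$-rule and the pair given by Lemma~\ref{lem:sim}, and write $\tilde b=\Bt e_i$. We first show that \eqref{eq:main} holds whenever $\rho\ge0$ and some $x\in\range\vZ_k$ satisfies
\begin{equation}\label{eq:witness}
 \lVert\tilde b-\At x\rVert\le\rho+\tau\xi,\qquad\xi:=1+\norm{x}.
\end{equation}
Since the pair is nearby, $\norm{b-Ax}\le\rho+\frac32\tau\xi$. By \eqref{eq:sim}, $x=\QQb_ky$ with $\norm{y}\le2\sqrt{p}\norm{x}$, and so $5\mu(1+\norm{y})\le10\tau\xi$. Lemma~\ref{lem:ls} gives
\begin{equation}\label{eq:res}
 \norm{b-A\bar x}\le4\rho+16\tau\xi.
\end{equation}
Adding the two residual bounds yields $35\tau\norm{x-\bar x}\le5\rho+\frac{35}2\tau\xi$. Therefore
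\[
 \tau\xi\le\tau(1+\norm{\bar x})+\tfrac17\rho+\tfrac12\tau\xi,
 \qquad\text{that is,}\qquad
 \tau\xi\le2\tau(1+\norm{\bar x})+\tfrac27\rho.
\]
Inserting this in \eqref{eq:res} gives $\norm{b-A\bar x}\le9\rho+32\tau(1+\norm{\bar x})$, and \eqref{eq:main} follows from \eqref{eq:scale}.

(a) Use the GMRES rule for column $i$. If $\vZ_k$ has $k$ columns, it spans the $k$th Krylov subspace of $\At$ and $\tilde b$, and the exact GMRES iterate satisfies \eqref{eq:witness}. Otherwise the rule has stopped, so there is $(c,w)\ne0$ with
\[
 \lVert c\,\tilde b-\At\vZ_kw\rVert\le\tau(c^2+\norm{w}^2)^{1/2}.
\]
Since $\smin(\At)>\tau$, we have $c\ne0$ and may take $c=1$. Then $x=\vZ_kw$ satisfies \eqref{eq:witness} with $\rho=0$.

(b) Use the deflation rule. The residual minimizer over $\range\vZ_k$ satisfies \eqref{eq:witness}. Suppose that $t_k=0$, and let $\vZ_k$ have $d$ columns. Then $\vM_k$ has $s+d$ columns and at most $d$ singular values larger than $\tau$. Hence there is an $s$-dimensional space of pairs $(c,w)\in\spR^s\times\spR^d$ with
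\[
 \lVert\Bt c-\At\vZ_kw\rVert\le\tau(\norm{c}^2+\norm{w}^2)^{1/2}.
\]
As in (a), $c=0$ forces $w=0$. The map $(c,w)\mapsto c$ is therefore a bijection from this space onto $\spR^s$. Taking $c=e_i$ gives \eqref{eq:witness} with $\rho=0$.

(c) Exact GMRES for the nonsingular matrix $\At$ has zero residual for $k\ge m$, so the first claim follows from (a). For the second, use the run in (b). We have $\smin(\Bt)>\tau$, so $t_0=s$. Once some $t_j$ vanishes, all later ones do. Thus $t_k>0$ implies that the orthonormal matrix $\vZ_{k+1}$ has at least $s+k$ columns, and hence $k\le m-s$.
\end{proof}

Part (a) says that a right-hand side is not slowed down by the convergence of the others, or by the loss of orthogonality that follows. Part (b) says that the computed method also does as well as one that detects convergence and deflates, although it does neither.

\section{Backward stability with \BMGS{} and its two-sync version}\label{sec:bmgs}

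We consider two implementations of $\texttt{Proj}(\vW,\QQ_k)$. The \emph{sequential} one is ordinary \BMGS:
\begin{equation}\label{eq:seq}
 \vV^{(0)}=\vW,\qquad R_{j,k+1}=\vQ_j^T\vV^{(j-1)},\qquad \vV^{(j)}=\vV^{(j-1)}-\vQ_jR_{j,k+1}\quad(1\le j\le k),
\end{equation}
with $\vV=\vV^{(k)}$. The \emph{two-sync} one uses the triangular form of the projector found in \cite{Bar19,CLRT22,SLAYT21}. It stores the strictly block lower triangular part $\LL_k$ of $\QQ_k^T\QQ_k$ and computes, by forward substitution,
\begin{equation}\label{eq:twosync}
 \RR_{1:k,k+1}=(I+\LL_k)^{-1}\QQ_k^T\vW,\qquad\vV=\vW-\QQ_k\RR_{1:k,k+1}.
\end{equation}
One reduction $\QQ_k^T[\vQ_k,\vW]$ provides both $\QQ_k^T\vW$ and the new block row of $\LL_k$. With \texttt{TSQR} as the \IO, an iteration then has two sync points.

We assume that for every $\vV\in\spR^{m\times s}$, of any rank, the result of $\IO(\vV)$ satisfies
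\begin{equation}\label{eq:IO}
 \norm{\vV-\bar\vQ\bar R}\le\Oe\norm{\vV},\qquad\norm{I-\bar\vQ^T\bar\vQ}\le\Oe.
\end{equation}
This holds for Householder QR \cite[Section~19.3]{Hig02} and for \texttt{TSQR} \cite{MYZ12}. The next lemma is in essence the result of \cite{Bar19,BP92}. We prove it because we need it with no restriction on rank or on the number of columns.

\begin{lemma}\label{lem:bmgs}
Assume \eqref{eq:scale} and \eqref{eq:IO}. With either \eqref{eq:seq} or \eqref{eq:twosync}, conditions \eqref{eq:F1} and \eqref{eq:F2} hold with $\delta=\Oe$.
\end{lemma}

\begin{proof}
Let $\vU_j$ be the orthonormal polar factor of $\bar\vQ_j$, so that $\bar\vQ_j=\vU_j+\Oe$. Let $\UU_k=[\vU_1,\dots,\vU_k]$, which has norm at most $\sqrt{k}$. Define
\[
 T_0=I,\qquad T_j=(I-\vU_j\vU_j^T)T_{j-1},\qquad\Phi_j=\vU_j^TT_{j-1},
\]
and let $\Phi_{1:k}$ have block rows $\Phi_1,\dots,\Phi_k$. The splitting $T_{j-1}x=\vU_j\Phi_jx+T_jx$ is orthogonal. Summing over $j$ gives
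\begin{equation}\label{eq:iso}
 x=\UU_k\Phi_{1:k}x+T_kx,\qquad\norm{x}^2=\norm{\Phi_{1:k}x}^2+\norm{T_kx}^2.
\end{equation}

Let $\vW$ be block $k+1$ of $\WW_{p+1}$. We claim that
\begin{equation}\label{eq:claim}
 \RRb_{1:k,k+1}=\Phi_{1:k}\vW+\Oe,\qquad\bar\vV=T_k\vW+\Oe.
\end{equation}
For $k=0$ this just says $\bar\vV=\vB$. For $k\ge1$, the computed product $A\bar\vQ_k$ equals $\vW+\Oe$. In \eqref{eq:seq}, step $j$ computes $\vU_j^T\bar\vV^{(j-1)}$ and $(I-\vU_j\vU_j^T)\bar\vV^{(j-1)}$ with errors $\Oe\lVert\bar\vV^{(j-1)}\rVert$. The projectors have norm at most one, so the norms $\lVert\bar\vV^{(j)}\rVert$ stay bounded and the errors only add. This proves \eqref{eq:claim} for \eqref{eq:seq}.

For \eqref{eq:twosync}, let $L$ be the strictly block lower triangular part of $\UU_k^T\UU_k$. By \eqref{eq:iso}, $\Phi_j=\vU_j^T-\sum_{l<j}\vU_j^T\vU_l\Phi_l$, which means that $(I+L)\Phi_{1:k}=\UU_k^T$. Moreover, $(I+L)+(I+L)^T=I+\UU_k^T\UU_k$. Thus $v^T(I+L)v\ge\frac12\norm{v}^2$ for all $v$, and $\norm{(I+L)^{-1}}\le2$. Forward substitution is backward stable \cite[Theorem~8.5]{Hig02}, so each computed column solves a system whose matrix is $I+L+\Oe$ and whose right-hand side is the corresponding column of $\UU_k^T\vW+\Oe$. This gives the first part of \eqref{eq:claim}, and the second follows from \eqref{eq:iso}.

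By \eqref{eq:claim} and \eqref{eq:IO}, $T_k\vW=\vU_{k+1}\bar R_{k+1,k+1}+\Oe$. Hence $\Phi_{k+1}\vW=\bar R_{k+1,k+1}+\Oe$ and $T_{k+1}\vW=\Oe$. It follows that $\Phi_j\vW$ and $T_j\vW$ are $\Oe$ for all $j>k+1$. Collecting the block columns, we obtain
\[
 \begin{bmatrix}\RRb_{p+1}\\0\end{bmatrix}=\begin{bmatrix}\Phi_{1:p+1}\\T_{p+1}\end{bmatrix}\WW_{p+1}+\Oe.
\]
The two identities in \eqref{eq:iso} now give \eqref{eq:F1} and \eqref{eq:F2}, respectively.
\end{proof}

\begin{theorem}\label{thm:main}
Run Algorithm~\ref{alg:bgmres} on data scaled as in \eqref{eq:scale}, with the projection \eqref{eq:seq} or \eqref{eq:twosync}, an \IO{} satisfying \eqref{eq:IO}, and Householder QR for line~\ref{line:ls}. There is a polynomial $\pi(m,p,s)$, independent of $A$ and $\vB$, such that if
\[
 \mu\ge\pi(m,p,s)\,\eps\qquad\text{and}\qquad70\sqrt{p}\,\mu\,\kappa(A)\le1,
\]
then all conclusions of Theorem~\ref{thm:abstract} hold with $\tau=\sqrt{p}\,\mu$. In particular, if $\mu=\pi(m,p,s)\,\eps$ and $\Oe\kappa(A)\le1$, then
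\[
 \eta_i(\bar x_{k,i})\le\Oe\qquad(1\le i\le s,\quad m\le k\le p).
\]
For the same values of $\mu$, the bounds also hold for the undamped method at every iteration at which $\smin(\HHb_k)\ge\mu$.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:bmgs} gives \eqref{eq:F1} and \eqref{eq:F2}. The Frobenius norms of $\QQb_k$ and, by \eqref{eq:F2}, of $\RRb_{k+1}$ are polynomially bounded, and $\mu\le1$. Householder QR solves a full-rank least squares problem exactly for data with columnwise relative perturbations $\Oe$ \cite[Theorem~20.3]{Hig02}. This gives (D) or (U), and the error bound for a matrix-vector product gives \eqref{eq:F3}. All these conditions hold with one $\delta=\Oe$ that does not depend on $\mu$. Choose $\pi$ so that $\pi\eps\ge4\delta$, and so large that $\pi\eps\le1/70$ implies the smallness provisos in Lemma~\ref{lem:bmgs}. Then Theorem~\ref{thm:abstract} applies.
\end{proof}

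Theorem~\ref{thm:main} makes no assumption on the rank of $\vB$, $\WW_{k+1}$ or $\bar R_{k+1,k+1}$. At an exact breakdown the \IO{} may complete the block with arbitrary orthonormal vectors, including ones that are already in the basis.

\section{Instability of the undamped method}\label{sec:neg}

We now take $\mu=0$ and the sequential projection \eqref{eq:seq}. For readability we leave $A$ unscaled. We first show that the method can fail in IEEE arithmetic.

\begin{example}\label{ex:ieee}
Use IEEE double precision and let $\zeta=2^{-55}$. Let the \IO{} and the least squares solver return the correctly rounded exact results. In $\spR^5$ with coordinate vectors $e_1,e_2,f_1,f_2,f_3$, take $\vB=[e_1+\zeta e_2,\ f_1]$ and
\[
 Ae_1=e_1,\quad Ae_2=2e_2,\quad Af_1=f_2,\quad Af_2=f_3,\quad Af_3=f_1+e_1+e_2.
\]
The numbers $1+2\zeta^2$, $2-2\zeta^2$ and $1\pm\zeta$ round to $1$, $2$ and $1$. The computed blocks are $[e_1+\zeta e_2,f_1]$, $[e_2,f_2]$ and $[-e_1,f_3]$, and the third iteration ends with $\bar\vV=0$. The first two iterates for $b_2$ are zero. In the third, the coefficients of $f_1,f_2,f_3$ are $0,0,1$, and those of the other three basis vectors solve
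\[
 \begin{bmatrix}1&2\zeta&-1\\ \zeta&2&\zeta\\0&2\zeta&0\end{bmatrix}y=-\begin{bmatrix}1\\1\\0\end{bmatrix},
 \qquad\text{so}\qquad y=\begin{bmatrix}-2^{54}-\frac12\\0\\-2^{54}+\frac12\end{bmatrix}.
\]
Both nonzero entries round to $-2^{54}$. Hence $\bar x_{3,2}=f_3-\frac12e_2$, the residual is $-e_1$, and $\eta_2(\bar x_{3,2})>1/5$.
\end{example}

In this example $\bar R_{22}$ is nearly singular, so a breakdown test would give a warning. The next theorem shows that such tests are not enough in the standard model.

\begin{theorem}\label{thm:neg}
Let $0<\eps\le\frac12$, and let $q\ge2+2\log_2(1/\eps)$ be an integer. There are an integer matrix $A$ of order $2q+1$ with $\norm{A}\le4$ and $\norm{A^{-1}}\le2$, a block $\vB$ with two orthonormal columns, and an execution of Algorithm~\ref{alg:bgmres} with \eqref{eq:seq} and $\mu=0$, with the following properties.
\begin{enumerate}
\item[(a)] Three operations have relative error at most $\eps$, and all others are exact.
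\item[(b)] $\smin(\bar R_{kk})\ge1/8$ for $1\le k\le q+1$.
\item[(c)] In iteration $q+1$ the method terminates: $\bar\vV=0$, and both least squares problems have unique solutions with zero residual.
\item[(d)] $\eta_2(\bar x_{k,2})\ge1/3$ for $1\le k\le q+1$.
\end{enumerate}
\end{theorem}

The proof uses a lemma on the single-vector Arnoldi process with one small rounding error. Let $D\in\spR^{q\times q}$ be given by $De_j=2e_j+e_{j+1}$ for $j<q$ and $De_q=2e_q$. Then $\norm{D}\le3$ and $\norm{D^{-1}}\le1$. Run Arnoldi with modified Gram-Schmidt on $D$ from $v_1=e_1$. Let everything be exact, except that $h_{11}=2$ is computed as $2-\beta$ with $\beta=\eps^2$. With $P_j=I-v_jv_j^T$ and $T_k=P_k\cdots P_1$, this means
\begin{equation}\label{eq:lane}
 h_{21}v_2=e_2+\beta e_1,\qquad h_{k+1,k}v_{k+1}=T_kDv_k\quad(k\ge2).
\end{equation}
Write $V_k=[v_1,\dots,v_k]$, and let $H_k$ be the $(k+1)\times k$ Hessenberg matrix. The relation $DV_k=V_{k+1}H_k$ holds exactly, because the perturbed coefficient is the one used in the subtraction.

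\begin{lemma}\label{lem:lane}
For $\eps$ and $q$ as in Theorem~\ref{thm:neg}, the following hold.
\begin{enumerate}
\item[(i)] $V_q$ is nonsingular. The first row $\psi^T$ of $V_q^{-1}$ satisfies $|\psi_q|\ge\eps^22^{q-2}$, $\norm{\psi}\le2|\psi_q|$ and $\psi^Tv_{q+1}\ne0$.
\item[(ii)] $T_{q+1}=0$ and $P_{q+1}\cdots P_2e_1=0$.
\item[(iii)] $h_{k+1,k}\ge1/8$ for $1\le k\le q$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $E_k=\spn\{e_1,\dots,e_k\}$ and $\alpha_k=e_k^Tv_k$. By induction, $v_k\in E_k$ and $\alpha_k>0$ for $k\le q$, because $h_{k+1,k}\alpha_{k+1}=\alpha_k$ for $k<q$. Thus $V_q$ is upper triangular and nonsingular, and
\begin{equation}\label{eq:halpha}
 h_{k+1,k}\ge\alpha_k
\end{equation}
for $k<q$. We now extend \eqref{eq:halpha} to $k=q$. Let $w=T_qDv_q$. The first row of $H_q$ is $e_1^TDV_q-\beta e_1^T=(2e_1-\beta\psi)^TV_q$. Multiplying the Arnoldi relation by $\psi^T$ on the left and by $V_q^{-1}$ on the right gives
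\[
 \psi^T(D+\beta I)=2e_1^T+\frac{\psi^Tw}{\alpha_q}\,e_q^T.
\]
Since $\psi_1=1$, the first $q-1$ components give $\psi_2=-\beta$ and $\psi_{j+1}=-(2+\beta)\psi_j$ for $2\le j<q$. Therefore $|\psi_q|\ge\eps^22^{q-2}\ge1$ and $\norm{\psi}^2\le1+\frac43\psi_q^2\le4\psi_q^2$. The last component gives $|\psi^Tw|=(2+\beta)|\psi_q|\alpha_q\ge\norm{\psi}\alpha_q$. Hence $h_{q+1,q}=\norm{w}\ge\alpha_q$ and $\psi^Tv_{q+1}\ne0$.

(ii) For $2\le k\le q$, \eqref{eq:lane} shows that $T_k$ annihilates $e_1,Dv_2,\dots,Dv_{k-1}$. The last nonzero entries of these vectors are in positions $1,3,\dots,k$. Thus
\begin{equation}\label{eq:ker}
 \dim(E_k\cap\ker T_k)\ge k-1.
\end{equation}
In particular $T_q$ has rank at most one. Its range contains $v_{q+1}$, so $T_{q+1}=0$. By \eqref{eq:lane},
\[
 0=T_{q+1}e_2=P_{q+1}\cdots P_2(h_{21}v_2-\beta e_1)=-\beta P_{q+1}\cdots P_2e_1.
\]

(iii) Clearly $h_{21}\ge1$. For $2\le k\le q$, \eqref{eq:ker} provides a unit vector $z\in\spn\{e_{k-1},e_k\}$ with $T_kz=0$. Define $\Phi_{1:k}$ as in Lemma~\ref{lem:bmgs}, using the vectors $v_j$. By \eqref{eq:iso}, $z=V_ky$ with $\norm{y}=1$. Hence $|z_k|=\alpha_k|y_k|\le\alpha_k$.

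The matrices $H_k$ and $\Phi_{1:k+1}DV_k$ agree except in the first column. There the first entries differ by $\beta$. The remaining entries differ by a vector of norm at most $\beta$, because $T_1De_1=h_{21}v_2-\beta e_1$ and \eqref{eq:iso} also applies to the sequence $v_2,v_3,\dots$. It follows that $\norm{H_ky}\le\norm{Dz}+2\beta\le4$. Component $k$ of $Dz=V_{k+1}H_ky$ reads
\[
 z_{k-1}+2z_k=\alpha_k(H_ky)_k+(e_k^Tv_{k+1})\,h_{k+1,k}\,y_k.
\]
So $|z_{k-1}|\le6\alpha_k+h_{k+1,k}$. By \eqref{eq:halpha}, $1\le|z_{k-1}|+|z_k|\le8h_{k+1,k}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:neg}]
Denote the coordinate vectors by $e_1,\dots,e_q,f_1,\dots,f_{q+1}$, and let
\[
 Ae_j=De_j,\qquad Af_j=f_{j+1}\quad(1\le j\le q),\qquad Af_{q+1}=f_1+e_1,\qquad\vB=[e_1,f_1].
\]
Then $A$ is block upper triangular. Its diagonal blocks are $D$ and a cyclic permutation, and its off-diagonal block has norm one. Hence $\norm{A}\le4$ and $\norm{A^{-1}}\le2$.

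The first rounding error is the one in $h_{11}$ described above. During the first $q$ iterations the two columns do not interact. Thus $\bar\vQ_k=[v_k,f_k]$ for $k\le q+1$, $\bar R_{11}=I$, and $\bar R_{k+1,k+1}=\diag(h_{k+1,k},1)$ for $k\le q$. Lemma~\ref{lem:lane}(iii) gives (b). For $k\le q$, the matrix $\HHb_k$ has full column rank and its row belonging to $f_1$ is zero. So $\bar x_{k,2}=0$, which has backward error one.

In iteration $q+1$, the first column is projected to $T_{q+1}Dv_{q+1}=0$. The second column is $f_1+e_1$. The second rounding error turns its inner product with $v_1=e_1$ into $1+\eps$. The first projection then leaves $-\eps e_1$, which the remaining projections annihilate by Lemma~\ref{lem:lane}(ii). Hence $\bar\vV=0$ and $A\QQb_{q+1}=\QQb_{q+1}H$, where $H$ is the square upper part of $\HHb_{q+1}$.

For a coefficient vector $y$, let $y_v$ and $y_f$ be the entries belonging to $v_1$ and $f_{q+1}$. The first row of $H$ is given by
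\begin{equation}\label{eq:row}
 (Hy)_1=e_1^TA\QQb_{q+1}y-\beta y_v+\eps y_f.
\end{equation}
Suppose that $Hy=0$. Then $\QQb_{q+1}y=0$, so the coefficients of all $f_j$ vanish, and \eqref{eq:row} gives $y_v=0$. Applying $\psi^T$ to the first $q$ components of $\QQb_{q+1}y=0$ and using Lemma~\ref{lem:lane}(i) shows that the coefficient of $v_{q+1}$ vanishes. As $V_q$ is nonsingular, $y=0$. Thus $H$ is nonsingular, which proves (c).

Let $y$ be the least squares solution for $b_2=f_1$. Then $\QQb_{q+1}y=x:=A^{-1}f_1=f_{q+1}-D^{-1}e_1$, so $y_f=1$. In \eqref{eq:row} both $(Hy)_1$ and $e_1^TAx$ vanish, and therefore $y_v=\eps/\beta=1/\eps$. The third rounding error is a relative error $\eps$ in the product of $y_v$ with the first entry of $v_1$. It gives $\bar x_{q+1,2}=x+e_1$. The entries of $D^{-1}e_1$ are $\frac12,-\frac14,\frac18,\dots$, so $\norm{x+e_1}^2\le\frac43$. The residual has norm $\norm{Ae_1}=\sqrt5$, and
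\[
 \eta_2(\bar x_{q+1,2})\ge\frac{\sqrt5}{1+4\sqrt{4/3}}>\frac13.\qedhere
\]
\end{proof}

In exact arithmetic this problem has a breakdown in iteration $q$. An error of size $\eps^2$ hides it completely. Replacing $A$ by $\diag(A,I)$ and padding $\vB$ with zeros gives the same failure with far fewer than $m$ basis vectors. Damping repairs the example at iteration $q+1$: by Lemma~\ref{lem:lane}(ii) and \eqref{eq:iso}, $x$ has a coefficient vector of norm $\norm{x}$, and Lemma~\ref{lem:ls} applies after scaling.

The errors in Theorem~\ref{thm:neg} are chosen adversarially. The theorem rules out a stability proof for the undamped method in the standard model, but it does not say that failure is common.

\section{Summary and consequences}\label{sec:summary}

Table~\ref{tab:summary} collects the results. Under the other assumptions of Theorem~\ref{thm:main}, the undamped method can violate the bounds only when $\HHb_k$ is numerically rank deficient. This can be checked without communication.

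\begin{table}[htbp]
\centering
\caption{Backward error of block GMRES once the iteration count of Theorem~\ref{thm:abstract}(c) is reached (rows 1--3), or up to termination (row 4). Rows 1--3 assume \eqref{eq:IO}, $\mu=\pi\eps$ and $\Oe\kappa(A)\le1$. Sync points are for iteration $k$ with \texttt{TSQR}.}\label{tab:summary}
\smallskip
\begin{tabular}{lclcc}\hline
Projection & Sync points & Least squares & Backward error & Theorem\\\hline
\eqref{eq:seq} & $k+1$ & damped & $\Oe$ & \ref{thm:main}\\
\eqref{eq:twosync} & $2$ & damped & $\Oe$ & \ref{thm:main}\\
either & $k+1$ or $2$ & undamped, $\smin(\HHb_k)\ge\mu$ & $\Oe$ & \ref{thm:main}\\
\eqref{eq:seq} & $k+1$ & undamped & can stay $\ge1/3$ & \ref{thm:neg}\\\hline
\end{tabular}
\end{table}

Exact block GMRES without breakdown finishes in $m/s$ iterations when $s$ divides $m$. Theorem~\ref{thm:abstract}(b) recovers this count if no combination of right-hand sides converges earlier, that is, if $t_j=s$ for $j<m/s$. In general the count in Theorem~\ref{thm:abstract}(c) cannot be lowered.

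\begin{proposition}\label{prop:count}
Consider Algorithm~\ref{alg:bgmres} with \eqref{eq:seq}.
\begin{enumerate}
\item[(a)] For $s<m$ there are an orthogonal $A$, an orthonormal $\vB$, and an execution without rounding errors, with Householder QR as the \IO, in which $\eta_s(\bar x_{k,s})\ge1/\sqrt2$ for all $k\le m-s$.
\item[(b)] Let $\eps\le\frac12$, $\mu\ge\eps$ and $q\ge3+3\log_2(1/\eps)$. There is a problem with $m=2q$, $s=2$, orthonormal $\vB$ and $\kappa(A)\le10$ that exact block GMRES solves in $q$ iterations without breakdown. With one rounding error, $\smin(\bar R_{kk})\ge1/8$ and $\norm{b_2-A\bar x_{k,2}}\ge1/8$ for all $k\le q$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Let $A$ fix $e_1,\dots,e_{s-1}$ and map $e_s\mapsto e_{s+1}\mapsto\dots\mapsto e_m\mapsto e_s$. Let $\vB=[e_1,\dots,e_s]$. With the usual convention that a zero column needs no reflector, $\bar\vQ_k=[e_1,\dots,e_{s-1},e_{s+k-1}]$ up to signs for $k\le m-s+1$. For $k\le m-s$ and $x\in\range\QQb_k$, the vector $Ax$ is orthogonal to $b_s=e_s$. Hence $\norm{b_s-Ax}^2=1+\norm{x}^2$, which gives the bound.

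(b) In the proof of Theorem~\ref{thm:neg}, omit $f_{q+1}$, set $Af_q=f_1+2e_q$, and keep only the first rounding error. Then $\norm{A}\le5$, $\norm{A^{-1}}\le2$ and $A^{-1}b_2=f_q-e_q$. The exact blocks are $[e_k,f_k]$ and the computed ones are $[v_k,f_k]$ for $k\le q$, so Lemma~\ref{lem:lane}(iii) bounds $\smin(\bar R_{kk})$. Comparison with $y=0$ shows that the damped solution has $\norm{y}\le1/\mu\le|\psi_q|/2$. Extend $\psi$ by zeros. Then $\psi^T(\bar x_{k,2}-A^{-1}b_2)=y_v+\psi_q$, and Lemma~\ref{lem:lane}(i) gives $\norm{\bar x_{k,2}-A^{-1}b_2}\ge1/4$. The residual bound follows from $\norm{A^{-1}}\le2$.
\end{proof}

The framework also relates block GMRES to the three stability measures studied in \cite{CLMO24}. Suppose that an orthogonalization has relative residual $\Oe$ and a basis of polynomially bounded norm. If its LOO is $\Oe$, then \eqref{eq:F2} holds with $\delta=\Oe$. If only its relative Cholesky residual is $\Oe$, then
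\[
 \bigl|\norm{\RRb_{p+1}z}-\norm{\WW_{p+1}z}\bigr|^2\le\bigl|z^T(\RRb_{p+1}^T\RRb_{p+1}-\WW_{p+1}^T\WW_{p+1})z\bigr|\le\Oe\norm{z}^2.
\]
Theorem~\ref{thm:abstract} then applies with $\mu=\mathcal{O}(\sqrt\eps)$, and gives backward errors $\mathcal{O}(\sqrt\eps)$ when $\mathcal{O}(\sqrt\eps)\kappa(A)\le1$. In both cases the bounds on the orthogonalization must remain valid after $\WW_{k+1}$ has become numerically rank deficient. \BMGS{} succeeds because \eqref{eq:F1} and \eqref{eq:F2} remain valid there, even though its LOO bound does not.

\section{Conclusions}\label{sec:concl}

Block GMRES with \BMGS{} and a Householder-quality \IO{} is backward stable for every right-hand side, provided that $A$ is not numerically singular and the projected problem is damped at rounding level. Its residuals keep pace with those of exact GMRES and of an exact deflated block GMRES method on nearby problems. Two sync points per iteration suffice, and the basis need not be orthogonal or even linearly independent. Without damping the method is not backward stable in the standard model, and tests on the diagonal blocks of $\RRb$ do not detect the failure.

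Our analysis is a worst-case one and we report no numerical experiments, so the best practical value of $\mu$ is left open. We also leave open whether the undamped method is stable with high probability under random rounding errors, and by how much the computed method can lag behind exact block GMRES without deflation.

\end{document}
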